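# On the Precision Needed by the Cyclic Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic steepest descent method uses each Cauchy stepsize $m\ge2$ times. In exact arithmetic it converges on every strictly convex quadratic. We ask how accurately the gradient must be updated for convergence to survive. Round-off is modelled by an error of relative level $\varepsilon$ in each step of the gradient recurrence, the stepsize being formed exactly from the stored vector. For unbiased errors and large condition number $\kappa$, we show that the level tolerated on all problems, of any dimension, is $\kappa^{1/2-m}$ times a factor between $1/(2m)$ and $6\sqrt m$. The exponent is sharp even for independent errors distributed uniformly in a ball. If $1\le t<m-\frac12$ and $\kappa$ is large, there is a matrix on which such errors of level $\kappa^{-t}$ cause divergence with probability one from every nonzero starting gradient. With these errors, on any fixed matrix with $\kappa>1$, the growth factor per iteration tends to $(\kappa-1)/\sqrt\kappa$ as $\varepsilon\to0$ and $m/\log(1/\varepsilon)\to\infty$. In this regime the method therefore diverges whenever $\kappa>(3+\sqrt5)/2$.

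## 1 Introduction

Gradient methods that reuse an old stepsize can be far quicker than steepest descent, at the price of large excursions in the gradient norm. In this paper we determine how much precision these excursions demand when the stepsize is reused cyclically.

The problem is to minimize

$$f(x)=\tfrac12x^TAx+b^Tx, \tag{1.1}$$

where $A$ is symmetric positive definite, of order $n$ and condition number $\kappa$. The iteration $x^{(k+1)}=x^{(k)}-\alpha_kg^{(k)}$ changes the gradient $g^{(k)}=Ax^{(k)}+b$ according to

$$g^{(k+1)}=(I-\alpha_kA)g^{(k)}. \tag{1.2}$$

The cyclic steepest descent stepsize (CSDS) method of [6] works in cycles of $m\ge2$ steps, and takes

$$\alpha_{mk}=\alpha_{mk+1}=\dots=\alpha_{mk+m-1}=\frac{g^{(mk)T}g^{(mk)}}{g^{(mk)T}Ag^{(mk)}}. \tag{1.3}$$

The theory in exact arithmetic favours long cycles. The method converges, at least $R$-linearly, for every $m$ [6, 3]. Dai and Fletcher [4] predicted from a simplified recurrence that convergence is superlinear when $n<2m$. Gu [7] has proved doubly exponential convergence from almost every starting point when $A$ has fewer than $2m$ distinct eigenvalues, and Li and Wang [12] exhibit exceptional starting points.

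Experience is less favourable. Dai and Fletcher close their paper by reporting that little is gained beyond $m=3$ or $4$, and they suggest that round-off prevents eigencomponents from being removed as thoroughly as the theory requires. Lamotte, Molina and Raydan [10] observe a loss of precision that grows with the delay, and attribute it to the non-monotone gradient norm. Sensitivity to small perturbations is studied numerically in [5].

Rigorous results are available for related methods. Round-off in steepest descent is analysed in [1], and Sinha [14] gives a floating-point two-cycle for that method. For prescribed Chebyshev stepsizes, the danger of intermediate growth is classical [11]. For (1.3), however, the stepsizes react to the errors, and one might hope that they correct them. We know of no earlier result that says when they fail to do so.

The paper is arranged as follows. Section 2 sets out a model in which each step of (1.2) is subject to a relative error of level $\varepsilon$. In Section 3 we show that, for unbiased errors, the critical level has order $\kappa^{1/2-m}$. The divergent example there uses a special starting point and special errors. In Section 4 we obtain the same exponent with independent uniform errors and an arbitrary starting point. Section 5 treats an arbitrary fixed matrix under uniform errors. We confirm the limitation suggested in [4], and show that for small $\varepsilon$, cycles longer than a multiple of $\log(1/\varepsilon)$ diverge if $\kappa>(3+\sqrt5)/2$. The scope of the results is discussed in Section 6.

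## 2 A Model of Round-off

We replace (1.2) by

$$g^{(k+1)}=(I-\alpha_kA)g^{(k)}+e^{(k)}, \tag{2.1}$$

where $g^{(k)}$ is now the stored vector and $\alpha_k$ is obtained from it by (1.3). If the stored vector vanishes, it remains zero. We write $\mathsf E_k$ and $\mathsf P_k$ for expectation and probability given the history up to $g^{(k)}$. Norms are Euclidean unless otherwise marked.

The errors are called *unbiased, of level* $\varepsilon$, if

$$\mathsf E_k\,e^{(k)}=0,\qquad \mathsf E_k\|e^{(k)}\|^2\le\big(\varepsilon\,\alpha_k\|A\|\,\|g^{(k)}\|\big)^2. \tag{2.2}$$

The scale in (2.2) is that of the usual normwise bound for computing $g-\alpha Ag$, and errors of conditional mean zero arise from stochastic rounding [2]. The errors are called *uniform, of level* $\varepsilon$, if

$$e^{(k)}=\varepsilon\|g^{(k)}\|\,\xi^{(k)}, \tag{2.3}$$

where the $\xi^{(k)}$ are independent and uniformly distributed in the unit ball. Since $\alpha_k\|A\|\ge1$, this is a special case of (2.2).

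Both definitions are unaffected by scaling $A$ and by orthogonal transformations. We therefore take

$$A=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad \kappa=\lambda_1\ge\dots\ge\lambda_n=1. \tag{2.4}$$

When examining a single cycle we renumber the steps so that it begins at $k=0$. We then write $\mu=1/\alpha_0\in[1,\kappa]$ for its Rayleigh quotient and $M=I-A/\mu$.

We use the following form of the strong law for martingales (see [8]). If an adapted sequence has uniformly bounded second moments, then with probability one its averages differ from the averages of its successive conditional means by a quantity tending to zero.

The first lemma says that uniform errors seldom cancel a component.

**Lemma 2.1** *For uniform errors of level $\varepsilon>0$ and $g^{(0)}\ne0$, there are random numbers $Z_k\in(0,1]$ such that, with probability one,*

$$|g_i^{(k+1)}|\ge Z_k\max\big\{|(1-\alpha_k\lambda_i)g_i^{(k)}|,\ \varepsilon\|g^{(k)}\|\big\},\qquad i=1,\dots,n, \tag{2.5}$$

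$$\mathsf P_k(Z_k\le z)\le Cz\quad(z>0),\qquad \limsup_{k\to\infty}\frac1k\sum_{j<k}\log^2Z_j\le C. \tag{2.6}$$

*The constant $C$ depends only on $n$.*

**Proof** Let $Z_k$ be the largest number in $[0,1]$ satisfying (2.5), and let $z<\frac12$. If the first entry in the maximum is at least twice the second, then $|g_i^{(k+1)}|$ is at least half the maximum. Otherwise $|g_i^{(k+1)}|$ can be at most $z$ times the maximum only if $\xi_i^{(k)}$ lies in a given interval of length $4z$. As $\xi_i^{(k)}$ has a bounded density, the first part of (2.6) follows. In particular $Z_k>0$, and so $g^{(k+1)}\neq0$, with probability one. The conditional moments of $\log Z_k$ are bounded uniformly in $k$, and the strong law gives the second part. *q.e.d.*

Suppose that some index $i$ has $|1-\alpha_j\lambda_i|\ge c$ for $k\le j<l$, where $0<c\le1$. Using the second entry in (2.5) for the first step, and the first entry thereafter, we obtain

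$$\|g^{(l)}\|\ge\varepsilon\|g^{(k)}\|\prod_{j=k}^{l-1}(cZ_j). \tag{2.7}$$

## 3 The Tolerance of the CSDS method

Define the *tolerance* $\varepsilon^*(m,\kappa)$ as the supremum of the levels at which $g^{(k)}\to0$ with probability one, for every $n$, every $A$ of condition number $\kappa$, every $g^{(0)}$ and all unbiased errors. In this section we prove that

$$\frac1{2m}\ \le\ \kappa^{m-1/2}\,\varepsilon^*(m,\kappa)\ \le\ 6\sqrt m. \tag{3.1}$$

The lower bound holds for all $\kappa$, and the upper bound for $\kappa\ge\kappa_0(m)$.

Put $p=2m-1$ and $\|g\|_*^2=g^TA^{-p}g$. For $m=2$, Raydan and Svaiter [13] showed that an exact cycle contracts this norm. We need a version for all $m$, with a second negative term that can pay for the errors.

**Lemma 3.1** *If $\mu$ is the Rayleigh quotient of $g$, then*

$$\|M^mg\|_*^2\le\Big(1-\frac1{2\kappa}\Big)\|g\|_*^2-\frac{\|g\|^2}{p\,\mu^p}. \tag{3.2}$$

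**Proof** For $u>0$ let $D(u)=u^{-p}-u^{-p}(1-u)^{2m}+u-1$. We claim that

$$D(u)\ge\tfrac12\min(u,1)\,u^{-p}+1/p. \tag{3.3}$$

If $u\le1$, then $(1-u)^{2m}\le(1-u)^2$, so

$$D(u)\ge u^{1-p}+(1-u)(u^{1-p}-1)\ge u^{1-p}\ge\tfrac12u^{1-p}+\tfrac12 .$$

If $u\ge1$, put $v=1/u$. From $(u-1)^{2m}\le(u-1)^2u^{2m-2}$ we get $D(u)\ge v^p+1-v$, and Bernoulli's inequality gives $v^p/p+1-v\ge1/p$. Since $p\ge3$, (3.3) holds in both cases.

Now take $u=u_i=\lambda_i/\mu\ge1/\kappa$, multiply (3.3) by $\mu^{-p}g_i^2$ and sum over $i$. The definition of $\mu$ gives $\sum g_i^2(u_i-1)=0$, and (3.2) results. *q.e.d.*

**Theorem 3.1** *Let the errors be unbiased, of level $\varepsilon\le\kappa^{1/2-m}/(2m)$. Then*

$$\mathsf E\|g^{(mk)}\|^2\le\kappa^{2m-1}\Big(1-\frac1{2\kappa}\Big)^k\|g^{(0)}\|^2, \tag{3.4}$$

*and $g^{(k)}\to0$ with probability one.*

**Proof** Consider one cycle, starting from $g=g^{(0)}$, and put $B=\kappa/\mu\ge1$. Then $\|M\|\le B$. The first step obeys the better bound

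$$\|Mg\|^2=\sum g_i^2u_i^2-\|g\|^2\le(B-1)\|g\|^2, \tag{3.5}$$

because $u_i\le B$ and $\sum g_i^2u_i=\|g\|^2$.

Let $a_j=\mathsf E_0\|g^{(j)}\|^2$. From (2.2), (3.5) and $\varepsilon B\le1$ we have

$$a_1\le B\|g\|^2,\qquad a_{j+1}\le(1+\varepsilon^2)B^2a_j .$$

As $(1+\varepsilon^2)^m\le2$, it follows that

$$\mathsf E_0\|e^{(j)}\|^2\le\varepsilon^2B^2a_j\le2\varepsilon^2B^p\|g\|^2,\qquad0\le j<m. \tag{3.6}$$

At the end of the cycle,

$$g^{(m)}=M^mg+\sum_{j=0}^{m-1}M^{m-1-j}e^{(j)}. \tag{3.7}$$

Since $|1-u_i|\le\lambda_i$, we have $\|M^le\|_*\le\|e\|$ for $0\le l\le m-1$. The matrix $M$ is fixed during the cycle, so the cross terms in $\mathsf E_0\|g^{(m)}\|_*^2$ vanish. Thus

$$\mathsf E_0\|g^{(m)}\|_*^2\le\Big(1-\frac1{2\kappa}\Big)\|g\|_*^2+\Big(2m\varepsilon^2\kappa^p-\frac1p\Big)\frac{\|g\|^2}{\mu^p},$$

and the last term is nonpositive by hypothesis. Iterating, and using $\kappa^{-p}\|g\|^2\le\|g\|_*^2\le\|g\|^2$, we obtain (3.4). With the bounds on $a_j$, this shows that $\sum_k\mathsf E\|g^{(k)}\|^2$ is finite, which gives the last assertion. *q.e.d.*

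Biased errors can be handled at the cost of a further factor $\sqrt\kappa$. Suppose only that $\|e^{(k)}\|\le\varepsilon\alpha_k\|A\|\|g^{(k)}\|$, with

$$6m^{3/2}\varepsilon\kappa^m\le1. \tag{3.8}$$

Put $d=\mu^{-p/2}\|g\|$. From (3.5) and the triangle inequality,

$$\|e^{(j)}\|\le\varepsilon(1+\varepsilon\sqrt\kappa)^mB^{p/2}\|g\|\le2\varepsilon\kappa^{p/2}d .$$

Taking square roots in (3.2) and using the arithmetic-geometric mean inequality,

$$\|M^mg\|_*\le\Big(1-\frac1{4\kappa}\Big)\|g\|_*-\frac{d^2}{2p\|g\|_*}\le\Big(1-\frac1{8\kappa}\Big)\|g\|_*-\frac d{2\sqrt{p\kappa}} .$$

By (3.7) and (3.8), every cycle then multiplies $\|g\|_*$ by at most $1-1/(8\kappa)$.

The upper bound in (3.1) comes from an orbit of period two in three variables. An exact orbit of this shape, necessarily convergent, appears in [12]. Here one error per period makes the orbit grow.

**Theorem 3.2** *For $\kappa\ge\kappa_0(m)$ there are a matrix of order 3 and condition number $\kappa$, a vector $g^{(0)}\ne0$, and errors of conditional mean zero with*

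$$\|e^{(k)}\|\le6\sqrt m\,\kappa^{1/2-m}\|g^{(k)}\|,$$

*such that $\|g^{(2mk)}\|=2^k\|g^{(0)}\|$ for every outcome.*

**Proof** All limits are taken as $\kappa\to\infty$. Put $\nu=1+1/m$ and $\chi(\lambda)=(1-\lambda/\nu)(1-\lambda/\sigma)$, where $\sigma<\kappa$ is determined by $\chi(\kappa)=2^{1/m}$. Let $\lambda_2$ be the larger root of $\chi(\lambda)=-2^{1/m}$. Both $\kappa-\sigma$ and $\sigma-\lambda_2$ tend to $2^{1/m}\nu$.

Take $A=\mathrm{diag}(\kappa,\lambda_2,1)$ and $g^{(0)}=(a_1,a_2,1)^T$, and make no errors in the first cycle. The first two Rayleigh quotients are $\nu$ and $\sigma$ provided that

$$\sum_{i=1}^2a_i^2(\lambda_i-\nu)=\frac1m,\qquad\sum_{i=1}^2a_i^2(\lambda_i-\nu)^{2m}(\lambda_i-\sigma)=\frac{\sigma-1}{m^{2m}}. \tag{3.9}$$

Write $z_i=\kappa a_i^2$ and divide the second equation by $2^{1/m}\nu\kappa^{2m-1}$. This linear system tends to the nonsingular system $z_1+z_2=1/m$, $z_1-z_2=0$. So (3.9) has a positive solution for large $\kappa$, and

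$$\|g^{(m)}\|\sim\frac{\kappa^{m-1/2}}{\sqrt m\,\nu^m}. \tag{3.10}$$

In the first step of the second cycle, the exact value $y$ of the third component has $|y|\le(m+1)^{-m}\le\frac19$. Put $Y=2(1-1/\sigma)^{1-m}$, and replace $y$ by $\pm Y$ with probabilities $\frac12(1\pm y/Y)$. This error has mean zero and modulus at most $\frac{19}9+o(1)$. It satisfies the stated bound by (3.10), since $\frac{19}9\nu^m<\frac{19}9e<6$. No other error is made in this cycle.

After the two cycles, the first two components have been multiplied in modulus by $|\chi(\lambda_i)|^m=2$, and the third has modulus 2 by the choice of $Y$. Signs and scale do not affect the stepsizes, so the construction can be repeated indefinitely. *q.e.d.*

Theorems 3.1 and 3.2 together prove (3.1). In the example, a cycle of long steps raises the two upper components to order $\kappa^{m-1/2}$. An error made at this peak restores the lowest component, which then calls for long steps again too soon.

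## 4 Divergence under Uniform Errors

The balance (3.9) is delicate, and one might suspect that ordinary random errors would be harmless. They are not, if the upper pair of eigenvalues is replaced by a larger cluster. A stepsize can come very close to eliminating only one member of the cluster, and (2.5) limits the effect on that member.

**Theorem 4.1** *Let $1\le t<m-\frac12$. There are $n$, $\kappa_0$ and $\gamma>0$, depending only on $m$ and $t$, with the following property. For each $\kappa\ge\kappa_0$ there is a matrix of order $n$ and condition number $\kappa$ on which uniform errors of level $\varepsilon=\kappa^{-t}$ give*

$$\liminf_{k\to\infty}\|g^{(k)}\|^{1/k}\ge\kappa^\gamma$$

*with probability one, for every $g^{(0)}\ne0$.*

To construct the matrix, fix $\theta\in(0,\frac14)$ and an integer $N$ with

$$(m+1)\theta<m-\tfrac12-t,\qquad N\ge2t/\theta. \tag{4.1}$$

Take $n=N+1$, $\lambda_n=1$ and

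$$\lambda_i=\kappa-(i-1)\kappa^\theta,\qquad i=1,\dots,N. \tag{4.2}$$

Throughout this section $\kappa$ is large, and $C$ denotes constants independent of $\kappa$ and of the current vector. Put $\delta=\kappa^{\theta-1}$, so that $\varepsilon\le1/\kappa\le\delta$.

We split $g=(h,\ell)$ with $h\in\mathbb R^N$. Let $\rho\in[0,\infty]$ be the value of $\|h\|/|\ell|$ at the start of a cycle, and $\rho'$ its value at the end. If $\bar\lambda\in[\lambda_N,\kappa]$ is the Rayleigh quotient of $h$, then

$$\mu-1=\frac{(\bar\lambda-1)\rho^2}{1+\rho^2},\qquad\bar\lambda-\mu=\frac{\bar\lambda-1}{1+\rho^2}. \tag{4.3}$$

We first show that large and small values of $\rho$ alternate.

**Lemma 4.1** *There is a constant $R\ge4$ such that each of the following holds with conditional probability at least $1-C\kappa^{-\theta}$.*

*(i) If $\rho\ge R$, then $\rho'\le\max(\rho^{-2},\kappa^{-1/2})$.*

*(ii) If $\rho\le1/R$, then $\rho'\ge\min(\rho^{-2},\kappa^{1/2})$.*

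**Proof** Write $g^{(j)}=(h_j,\ell_j)$ within the cycle. By (2.6) we may assume that $Z_0\ge\kappa^{-\theta}$.

*Case 1:* $\rho\ge4$. By (4.3), $\mu\ge\frac34\kappa$ and

$$\beta:=\varepsilon+\max_{i\le N}|1-\lambda_i/\mu|\le\rho^{-2}+C\delta\le\tfrac12 .$$

Each step satisfies

$$\|h_{j+1}\|\le\beta\|h_j\|+\varepsilon|\ell_j|,\qquad|\ell_{j+1}-\ell_j|\le\varepsilon\|h_j\|+3|\ell_j|/\kappa. \tag{4.4}$$

Put $S=|\ell_0|+\varepsilon\|h_0\|$. The quantity $|\ell_j|+\varepsilon\|h_j\|$ at most doubles in a step, so for $j\le m$ we have $|\ell_j|\le CS$ and $\|h_j\|\le\beta^j\|h_0\|+C\varepsilon S$. Moreover

$$\varepsilon\beta\|h_0\|\le\varepsilon|\ell_0|+C\delta S\le C\delta S,\qquad \|h_0\|\le S\min(\rho,1/\varepsilon).$$

Hence

$$|\ell_m-\ell_1|\le C\delta S,\qquad\|h_m\|\le CS\,(\rho^{1-2m}+\delta^m/\varepsilon+\varepsilon). \tag{4.5}$$

If $\rho\le\kappa^{1/2}$, then (4.4) gives $|\ell_1|\ge S/3$. If $\rho>\kappa^{1/2}$, then (2.5) gives $|\ell_1|\ge\kappa^{-\theta}S/3$. In either event $|\ell_m|\ge\frac12|\ell_1|$, because $\delta=o(\kappa^{-\theta})$.

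By (4.1), $\kappa^\theta(\delta^m/\varepsilon+\varepsilon)=o(\kappa^{-1/2})$. The same is true of $\kappa^\theta\rho^{1-2m}$ when $\rho>\kappa^{1/2}$. Therefore

$$\rho'\le C\rho^{-3}+o(\kappa^{-1/2}). \tag{4.6}$$

*Case 2:* $\rho\le\frac14$. Now $\mu-1\le\kappa\rho^2$, so $B=\kappa/\mu\ge8$. The multipliers of the components of $h$ have modulus at least $B/2$, and that of $\ell$ is at most $B\rho^2$.

Put $s_j=|\ell_j|/\|h_j\|$ and $\tau=\max(\rho,\kappa^{-1/2})$. If $s_j\le\kappa^{1/2}$, then $\|e^{(j)}\|\le\|h_j\|$, so $\|h_{j+1}\|\ge B\|h_j\|/4$ and

$$s_{j+1}\le\frac4B\big((B\rho^2+\varepsilon)s_j+\varepsilon\big)\le5\tau^2s_j+1/\kappa. \tag{4.7}$$

If $\rho\ge\kappa^{-1/2}$, this applies from $s_0=1/\rho$ and gives $s_1\le6\rho$ and $s_2\le30\rho^3+1/\kappa$.

If $\rho<\kappa^{-1/2}$, we use (2.5) for the first step:

$$\|h_1\|\ge\kappa^{-\theta}\max\{\tfrac12B\rho|\ell_0|,\ \varepsilon\|g^{(0)}\|\},\qquad|\ell_1|\le B\rho^2|\ell_0|+\varepsilon\|g^{(0)}\| .$$

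Thus $s_1\le2\kappa^\theta$, and (4.7) gives $s_2\le11\delta$.

Since $5\tau^2\le\frac12$, the remaining steps give $s_m\le\max(s_2,2/\kappa)$. In both events,

$$1/\rho'\le30\rho^3+o(\kappa^{-1/2}). \tag{4.8}$$

The lemma follows from (4.6) and (4.8) on taking $R$ large enough. *q.e.d.*

Between these two ranges lies the zigzag orbit of steepest descent, near $\rho=1$. The errors soon drive the iteration away from it.

**Lemma 4.2** *Let $K_0=\lceil(t+1)\log_2\kappa\rceil+2$. From any state, the probability that $K_0$ consecutive cycles all start with $1/R\le\rho\le R$ is at most $C/\kappa$.*

**Proof** Use the coordinates $y=\log\rho$ and $v=h/\|h\|$ on the compact set $|y|\le\log R$, $\|v\|=1$. For fixed values of the $\xi^{(j)}$, a cycle defines a map of $(y,v)$ with parameters $A/\kappa$ and $\varepsilon\xi^{(j)}$. As $\kappa\to\infty$ these parameters tend uniformly to $\mathrm{diag}(1,\dots,1,0)$ and $0$. At the limiting values a step multiplies $h$ by $-\rho^{-2}$ and leaves $\ell$ unchanged, so the limiting map is

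$$(y,v)\mapsto\big((1-2m)y,\ (-1)^mv\big). \tag{4.9}$$

Near these values the map is jointly smooth in the variables and the parameters. For large $\kappa$ it therefore differs from (4.9) by a function whose Lipschitz constant, for the distance $|\Delta y|+\|\Delta v\|$, is at most $\frac14$. Also $\ell_j=\ell_0(1+o(1))$ during the cycle.

Suppose that two states in this set satisfy $\|\Delta v\|\le|\Delta y|$ and receive the same $\xi^{(j)}$. Their images satisfy

$$|\Delta y'|\ge\tfrac52|\Delta y|,\qquad \|\Delta v'\|\le\tfrac32|\Delta y| .$$

So the condition $\|\Delta v\|\le|\Delta y|$ persists, and $|\Delta y|$ at least doubles.

Now fix all the random numbers except the last coordinate $\zeta$ of $\xi^{(m-1)}$ in the first cycle. Varying $\zeta$ changes only $\ell_m$, so at the start of the second cycle $v$ is fixed and

$$|dy/d\zeta|=\varepsilon\|g^{(m-1)}\|/|\ell_m|\ge\varepsilon/2 .$$

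If two values of $\zeta$ both produce the event in the lemma, then $2^{K_0-2}\varepsilon|\Delta\zeta|/2\le2\log R$. Such values thus lie in an interval of length $4\log R/\kappa$. The vector $\xi^{(m-1)}$ has bounded density and bounded support, so Fubini's theorem completes the proof. *q.e.d.*

**Proof of Theorem 4.1** Divide the cycles into blocks of $K=\lceil\log^2\kappa\rceil$. Whatever the state at the start of a block, the following occurs with probability at least $1-C/\kappa-CK\kappa^{-\theta}=1-o(1)$. The value of $\rho$ leaves $[1/R,R]$ within $K_0$ cycles, and the conclusions of Lemma 4.1 hold for the rest of the block.

In that event $|\log\rho|$ at least doubles in each cycle until it reaches $\frac12\log\kappa$, which takes $O(\log\log\kappa)$ cycles. Thereafter every second cycle has $\rho\le\kappa^{-1/2}$, and hence $\mu\le2$. The conditional expectation of the proportion of such cycles in a block is therefore at least $\frac12-o(1)$. By the strong law, their lower limiting frequency is at least $\phi=\frac12-\theta/16$, with probability one.

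Now let $G_k=N^{-1}\sum_{i\le N}\log|g_i^{(k)}|$ for $k\ge1$, so that $G_k\le\log\|g^{(k)}\|$. By (2.5),

$$G_{k+1}-G_k\ge F(1/\alpha_k)+\log Z_k,\qquad F(\mu)=\frac1N\sum_{i\le N}\log\max\{|1-\lambda_i/\mu|,\varepsilon\}. \tag{4.10}$$

If $\mu\le2$, then $F(\mu)\ge\log(\kappa/4)$. For any $\mu\in[1,\kappa]$, at most one of the eigenvalues (4.2) is closer to $\mu$ than $\frac12\kappa^\theta$. So, by (4.1),

$$F(\mu)\ge\log(\delta/2)+\frac{\log\varepsilon}N\ge-(1-\theta/2)\log\kappa-\log2 .$$

Summing (4.10) and using (2.6), we obtain

$$\liminf_{k\to\infty}\frac{G_k}k\ge\big(\phi-(1-\phi)(1-\theta/2)\big)\log\kappa-C\ge\frac\theta8\log\kappa-C .$$

The theorem follows with $\gamma=\theta/10$. *q.e.d.*

## 5 The Asymptotics of Long Cycles

The matrices of the last two sections were chosen to be unfavourable. We now fix an arbitrary $A$ with $\kappa>1$, take uniform errors, and study the effect of increasing $m$. In this section $c$ and $C$ denote positive constants that depend only on $A$.

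The first result makes precise the explanation offered in [4].

**Theorem 5.1** *Let $A$ have $q\ge2$ distinct eigenvalues. For uniform errors of level $0<\varepsilon\le1$ and any $g^{(0)}\ne0$, with probability one*

$$\liminf_{k\to\infty}\|g^{(k)}\|^{1/k}\ge c\,\varepsilon^{1/(m(q-1))}. \tag{5.1}$$

**Proof** Let $2d$ be the least distance between distinct eigenvalues. A Rayleigh quotient is closer than $d$ to at most one of them. In any $q-1$ consecutive cycles, some index $i$ therefore has $|1-\alpha_j\lambda_i|\ge d/\kappa$ throughout.

Applying (2.7) to successive groups of $m(q-1)$ steps, and then (2.6), gives (5.1) along the multiples of $m(q-1)$. The other values of $k$ are covered by $\|g^{(k+1)}\|\le(\kappa+1)\|g^{(k)}\|$. *q.e.d.*

So convergence is at best linear, and the bound on what higher precision can gain per iteration falls like $1/m$. For long cycles we can identify the limiting rate.

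**Theorem 5.2** *Given $A$ with $\kappa>1$, and $\eta>0$, there are $\varepsilon_0>0$ and $\Lambda$ with the following property. Let the errors be uniform, of level $0<\varepsilon\le\varepsilon_0$, and let $m\ge\Lambda\log(1/\varepsilon)$. Then for every $g^{(0)}\ne0$, with probability one,*

$$\limsup_{k\to\infty}\Big|\frac1k\log\|g^{(k)}\|-\log\frac{\kappa-1}{\sqrt\kappa}\Big|\le\eta. \tag{5.2}$$

The idea is that a long cycle acts as a power method for $M$, and the errors keep both ends of the spectrum present. The Rayleigh quotient then alternates between values close to $1$ and $\kappa$.

Let $P_+$ and $P_-$ be the projections on the eigenspaces of $\kappa$ and $1$, and put $P_0=P_++P_-$. Define

$$L(\mu)=\log\frac{\kappa-\mu}{\mu-1}\in[-\infty,\infty].$$

Fix a small $L_0\in(0,1]$, and call a cycle *central* if $|L(\mu)|\le L_0$. To each cycle we attach a projection $P$. It is $P_0$ for a central cycle, $P_+$ if $L(\mu)>L_0$, and $P_-$ if $L(\mu)<-L_0$. Put $Q=I-P$.

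If $L_0$ is small enough, the eigenvalues selected by $P$ are strictly farther from $\mu$ than all the others, on the closure of each of the three ranges. By compactness there are $\omega<1$, depending only on $A$, and numbers $r=r(\mu)\in[c,\kappa]$ such that

$$\|MPg\|\ge r\|Pg\|,\qquad\|MQg\|\le\omega r\|Qg\|. \tag{5.3}$$

The deterministic part of the next lemma is the usual estimate for a perturbed power method (compare [9]).

**Lemma 5.1** *There is a constant $C_1$ such that, for small $\varepsilon$, steps with a fixed $\mu$ never leave the cone $\|Qg\|\le C_1\varepsilon\|Pg\|$. From any $g\ne0$ they enter it within $j+C\log(1/\varepsilon)$ steps with probability at least $1-Ce^{-cj}$.*

**Proof** Let $s=\|Pg\|/\|Qg\|\in[0,\infty]$. By (5.3), its value after one step is at least

$$\psi(s)=\frac{rs-\varepsilon(1+s)}{\omega r+\varepsilon(1+s)},$$

which is an increasing function of $s$. For $C_1\varepsilon\le s\le1/(C_1\varepsilon)$ we have

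$$\frac{\psi(s)}s\ge\frac{r-\varepsilon-1/C_1}{\omega r+\varepsilon+1/C_1}\ge1+c,$$

if $C_1$ is large and $\varepsilon$ is small. So the cone is invariant, and it is reached within $C\log(1/\varepsilon)$ steps once $s\ge C_1\varepsilon$.

Suppose that $s<C_1\varepsilon$. Let $u$ be the unit vector along $MPg$, or any unit vector in the range of $P$ if $MPg=0$. The event $u^T\xi\ge\frac12$ has a fixed positive probability. On it, the new value of $\|Pg\|$ is at least $r\|Pg\|+\frac12\varepsilon\|Qg\|$, and the new value of $\|Qg\|$ is at most $(\omega r+2\varepsilon)\|Qg\|\le r\|Qg\|$. Thus $s$ increases by at least $\varepsilon/(2\kappa)$.

Every group of $\lceil2\kappa C_1\rceil$ steps therefore has conditional probability at least $c$ of reaching $s\ge C_1\varepsilon$, and the lemma follows. *q.e.d.*

We denote the cones belonging to $P_+$, $P_-$ and $P_0$ by $\mathcal K_+$, $\mathcal K_-$ and $\mathcal K_0$.

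**Lemma 5.2** *If $\varepsilon$ is small and $m\ge C\log(1/\varepsilon)$, then from any state there is probability at least $c$ that one of the next $C\log(1/\varepsilon)$ cycles is not central.*

**Proof** By Lemma 5.1, a central cycle ends in $\mathcal K_0$ with probability at least $\frac12$. The iterates then stay in $\mathcal K_0$ for as long as the cycles are central.

Consider a central cycle that starts in $\mathcal K_0$, and put $y_j=\log(\|P_+g^{(j)}\|/\|P_-g^{(j)}\|)$. We have

$$\kappa-\mu=(\kappa-1)\frac{\|P_-g^{(0)}\|^2}{\|g^{(0)}\|^2}+O(\varepsilon^2),\qquad\mu-1=(\kappa-1)\frac{\|P_+g^{(0)}\|^2}{\|g^{(0)}\|^2}+O(\varepsilon^2),$$

and both quantities are bounded away from zero. Hence $L(\mu)=-2y_0+O(\varepsilon^2)$, and in particular $|y_0|<1$. An exact step adds $L(\mu)$ to $y_j$. So, whenever $|y_j|\le2$,

$$y_{j+1}=y_j-2y_0+w_j,\qquad|w_j|\le C_2\varepsilon. \tag{5.4}$$

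Up to $O(\varepsilon^2)$, the term $w_j$ is $\varepsilon$ times a linear form in $\xi^{(j)}$ whose norm lies between $c$ and $C$. There is therefore a constant $c_2>0$ such that each of the events $w_j\ge c_2\varepsilon$ and $w_j\le-c_2\varepsilon$ has conditional probability at least $c_2$.

*Case 1:* $|y_0|<2C_2\varepsilon$. Let $J=\lceil2C_2/c_2\rceil$. If $|y_{m-J}|\le1$, then with probability at least $c_2^J$ the last $J$ terms $w_j$ all have the sign of $y_{m-J}-2Jy_0$ and modulus at least $c_2\varepsilon$. In that event $|y_m|\ge2C_2\varepsilon$. If $|y_{m-J}|>1$, the same conclusion is certain, because $L(\mu)=O(\varepsilon)$ and each step changes $e^{-|y_j|}$ by only $O(\varepsilon)$.

*Case 2:* $|y_0|\ge2C_2\varepsilon$. Suppose that $y_0>0$, the other sign being similar. By (5.4), a step from $y_j\in[-2,2]$ decreases $y_j$ by at least $\frac32y_0$. A step from $y_j<-2$ gives $e^{y_{j+1}}\le e^{-2}+O(\varepsilon)$, since $L(\mu)<0$, and so $y_{j+1}\le-\frac32$. It follows that $|y_m|\ge\min(2|y_0|,\frac32)$.

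Thus, with probability at least $c$, the third cycle falls under Case 2 unless a non-central cycle has occurred by then. From that point $|y_0|$ at least doubles from one central cycle to the next. As it must remain below 1, this cannot last for more than $C\log(1/\varepsilon)$ cycles. *q.e.d.*

**Proof of Theorem 5.2** A cycle that starts in $\mathcal K_-$ has $\mu=1+O(\varepsilon^2)$, so its projection is $P_+$. One that starts in $\mathcal K_+$ has $\mu=\kappa-O(\varepsilon^2)$, so its projection is $P_-$.

Call a step *regular* if its cycle started in one of these two cones and the step itself starts in the other. A regular step multiplies $\|g\|$ by

$$(\kappa-1)(1+O(\varepsilon))\qquad\text{or}\qquad(1-1/\kappa)(1+O(\varepsilon)), \tag{5.5}$$

according as it starts in $\mathcal K_+$ or $\mathcal K_-$. By the invariance in Lemma 5.1, the irregular steps of any cycle form an initial run.

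Fix a small $\phi>0$, and take $\Lambda$ so large that each quantity $C\log(1/\varepsilon)$ in Lemmas 5.1 and 5.2 is at most $\phi m/2$. Divide the cycles into blocks of $m^3$. Outside an event of conditional probability at most

$$(1-c)^m+Cm^3e^{-c\phi m/2}, \tag{5.6}$$

one of the first $m^2$ cycles of a block is non-central, and every non-central cycle of the block enters its cone within $\phi m$ steps. The later cycles then start alternately in $\mathcal K_+$ and $\mathcal K_-$, and each has at least $(1-\phi)m$ regular steps.

As $\varepsilon\to0$ we have $m\to\infty$, so (5.6) tends to zero. By the strong law, for small $\varepsilon$ each of the two kinds of step in (5.5) has lower limiting frequency at least $\frac12-\phi$. The irregular steps then have upper limiting frequency at most $2\phi$.

An irregular step increases $\log\|g\|$ by at most $\log(\kappa+1)$. For a lower bound we apply (2.7) to the run of irregular steps in each cycle. This is possible with $i=1$ or $i=n$, since $\|M\|\ge(\kappa-1)/(\kappa+1)$. The run decreases $\log\|g\|$ by at most

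$$\log(1/\varepsilon)+\sum_j\big(C+|\log Z_j|\big),$$

the sum being over its steps. The first term occurs at most once in $m$ steps. By (2.6) and the Cauchy-Schwarz inequality, the contribution of all irregular steps to $k^{-1}\log\|g^{(k)}\|$ is therefore at most $1/\Lambda+C\sqrt\phi$ in modulus, in the limit.

The geometric mean of the factors in (5.5) is $(1+O(\varepsilon))(\kappa-1)/\sqrt\kappa$. So the left side of (5.2) is at most $C(\varepsilon+\sqrt\phi)+1/\Lambda$. Choosing $\phi$, then $\Lambda$, then $\varepsilon_0$ makes this less than $\eta$. *q.e.d.*

Now $(\kappa-1)/\sqrt\kappa>1$ exactly when $\kappa>(3+\sqrt5)/2$. Combining Theorem 5.2 with Theorem 3.1, and using $2m\le2^m$, gives the following.

**Corollary 5.1** *Let $A$ have $\kappa>(3+\sqrt5)/2$, let $g^{(0)}\neq0$, and let the errors be uniform, of a level $\varepsilon>0$ that is sufficiently small in terms of $A$. Then, with probability one, $g^{(k)}\to0$ if $m\le\log(1/\varepsilon)/\log(2\kappa)$, and $\|g^{(k)}\|\to\infty$ if $m\ge C\log(1/\varepsilon)$.*

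## 6 Discussion

Within the model (2.1), round-off changes the role of the cycle length. In exact arithmetic every sufficiently large $m$ gives doubly exponential convergence from almost every starting point [7]. With uniform errors, however small, every sufficiently large $m$ gives divergence once $\kappa$ exceeds about $2.618$. Even below this value, the limiting factor $(\kappa-1)/\sqrt\kappa$ is more than twice the worst-case factor $(\kappa-1)/(\kappa+1)$ of steepest descent.

The bounds (3.1) say that, for large $\kappa$, about $(m-\frac12)\log_2\kappa$ bits are necessary and sufficient for safety against unbiased errors. Taking $\varepsilon=2^{-53}$, Theorem 3.1 covers $m\le4$ when $\kappa=10^4$, and $m\le3$ when $\kappa=10^6$. These agree with the values reported in [4]. The agreement is only suggestive, since (3.1) concerns the least favourable spectrum, and a given matrix may tolerate longer cycles. The superlinear range $n<2m$ meets the range of Theorem 3.1 only if $n<1+2\log(1/\varepsilon)/\log\kappa$.

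Our theorems are about the recursively updated gradient, with stepsizes formed exactly from it. They do not describe a particular floating-point format bit by bit, and they do not bound the gap between the stored vector and $Ax^{(k)}+b$. An implementation that recomputes the gradient from $x^{(k)}$ propagates its errors differently and may have a different exponent.

Three questions remain open. For arbitrary biased errors, Theorem 3.2 and (3.8) place the critical exponent between $m-\frac12$ and $m$, and we have not closed this gap. The order of the matrix in Theorem 4.1 grows as $t$ approaches $m-\frac12$, so the exponent for uniform errors in a fixed dimension is not determined. Finally, we have not shown that the power of $\varepsilon$ in (5.1) is attained when $q<2m$.
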